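# Multiply robust inference for recursive functionals, without product rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Debiased inference on a recursively identified parameter uses a regression and a Riesz representer in each of $T$ periods. Existing guarantees for generic machine learning need all $2T$ functions to be learned consistently, with products of errors of order $o(n^{-1/2})$. We keep the orthogonal score of Chernozhukov, Newey, Singh and Syrgkanis and change how its arguments are fitted. Under correct specification, each product is replaced by the square of its smaller factor, and the harder function need not be modelled at all. When histories are nested, interactions between periods also disappear. A single Wald interval is then valid if, in each period, one of the two functions lies in a class learnable at rate $o(n^{-1/4})$. The analyst need not know which one. We also give the remainder under arbitrary misspecification and prove that it is minimax optimal, with and without nesting.

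## 1 Introduction

Effects of treatment sequences, long term effects measured through surrogates, and mediation effects are all identified by chains of regressions. Chernozhukov, Newey, Singh and Syrgkanis (2022), hereafter CNSS, construct a Neyman orthogonal score for any such chain. It pairs each regression $f_t$ with a Riesz representer $a_t$. Errors in the representers pass to later periods, and errors in the regressions pass to earlier ones. Their end-to-end guarantee therefore needs a product rate condition for every pair $(a_s,f_t)$ with $s\le t$.

Consider a treatment given in two periods. Suppose the first assignment mechanism and the final outcome regression are too complex to learn, while the other two functions are simple. Sequentially doubly robust estimators can remain consistent here. But their confidence intervals are not justified for generic learners, because the product conditions fail.

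Our primary contribution is a way of fitting the nuisance functions that removes the product conditions. Let $\delta^a_t$ and $\delta^f_t$ be the rates at which the two classes in period $t$ can be learned. For correctly specified classes, the remainders compare as follows.

| Result | Histories | Remainder |
|---|---|---|
| CNSS | arbitrary | $\max_{s\le t}\delta^a_s\delta^f_t$ |
| Theorem 1 | arbitrary | $\max_{s\le t}\min(\delta^a_s,\delta^f_t)^2$ |
| Sequential double robustness | nested | $\max_t\delta^a_t\delta^f_t$ |
| Theorem 2 | nested | $\max_t\min(\delta^a_t,\delta^f_t)^2$ |

In the nested rows, $\delta^a_t$ refers to a one-period weight, such as an inverse propensity score. Our bounds survive arbitrary misspecification of the class that does not attain the minimum. One confidence interval is thus valid under $T+1$ different patterns of correct specification in general, and under $2^T$ patterns with nesting. The method needs no analytic expression for the representers.

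Our secondary contribution is a matching lower bound for every configuration of approximation errors and class sizes. It shows that the cross-period terms of Theorem 1 cannot be removed for general histories.

### 1.1 Related work

For one period, it is known that product rates can be beaten. Balancing does so for sparse or convex regression classes (Athey et al., 2018; Hirshberg and Wager, 2021). Inference that survives one wrong model is available for sparse working models (Smucler et al., 2019; Tan, 2020), and through calibration under conditions on the fitted functions (van der Laan et al., 2024).

The closest one-period results are those of Gu et al. (2026) and Gu (2026), who separate approximation error from stochastic error for generic classes. In the partially linear model, Gu obtains the product of the approximation errors plus a squared stochastic error, by choosing between two estimators according to which approximation error is smaller. He also gives a two-class refinement and extensions to other cross-sectional functionals. Hu and Simchi-Levi (2026) study the sharp two-class risk in that model. We take this accounting of errors, and the idea of balancing the possible errors of the easier function, from these papers. We claim no novelty for the rate when $T=1$.

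For several periods, Molina et al. (2017), Luedtke et al. (2017) and Rotnitzky et al. (2017) establish $2^T$-fold robust consistency. We use the doubly robust pseudo-outcomes of this literature. Its results on inference with generic learners retain product conditions, as do Díaz et al. (2023) and Bradic et al. (2024). Zhang et al. (2021) obtain sequentially robust inference for sparse parametric working models. Balkus et al. (2026) express sequential influence functions through Riesz representers. To our knowledge, multiply robust inference has not been obtained for general recursive functionals and general function classes.

Our fitting device is defensive forecasting (Vovk et al., 2005; see also Foster and Hart, 2021). The property it delivers is a form of multiaccuracy (Hébert-Johnson et al., 2018), which Kim et al. (2022) relate to propensity weighting. Our lower bound uses the classical chi-square method for mixtures, in the spirit of Balakrishnan et al. (2023) and Jin and Syrgkanis (2025).

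Section 2 sets out the problem. Section 3 gives the estimators and their guarantees, and Section 4 the lower bound. Section 5 concludes. Appendices A and B contain the proofs, and Appendix C treats infinite classes.

## 2 Recursive functionals

### 2.1 Leading examples

In each example, $H_t$ is the history used in period $t$, and $R_t\in\{0,1\}$ marks the units used in that period's regression.

**Example 1 (Treatment sequences and attrition).** Let $H_t=(X_1,\dots,X_t)$, and let $R_t$ indicate that the first $t$ treatments follow a given sequence. Regress $Y$ on $H_T$ among units with $R_T=1$, regress the result on $H_{T-1}$ among units with $R_{T-1}=1$, and so on. The target is the mean of the last function obtained. Letting $R_t$ indicate response in wave $t$ gives monotone attrition.

**Example 2 (Surrogates and mediation).** Run the same recursion with $H_1=X$ and $H_2=(X,S)$. For a long term mean under treatment, $R_1$ marks treated experimental units and $R_2$ marks observational units. For the mediation formula, $S$ is the mediator, $R_1$ marks untreated units and $R_2$ marks treated units.

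**Example 3 (Dynamic difference-in-differences).** The change in outcomes is regressed on $H_2=(X_{\rm pre},X_{\rm post})$, and the result on $H_1=(X_{\rm pre},Y_{\rm pre})$, both among the untreated. Here $H_1$ is not a function of $H_2$.

### 2.2 Previous work: Errors multiply across periods

Let $V$ collect the variables of a unit. Set $R_0=1$ and let $H_0$ be constant. Write
$$E_t(Z)=E(R_tZ),\qquad \langle g,w\rangle_t=E_t\{g(H_t)w(H_t)\},\qquad \|g\|_t^2=\langle g,g\rangle_t .$$

**Definition 1 (Recursive functional; CNSS).** Let $m_t(V,g)$ be a known formula, linear in a function $g$ of $H_t$, for $t=1,\dots,T$. With $m_{T+1}(V,\cdot)=Y$, define
$$f_t(H_t)=E\{m_{t+1}(V,f_{t+1})\mid H_t,R_t=1\},\qquad \theta_0=E\{m_1(V,f_1)\}.$$

We leave $E_t$ unnormalized, so our representers absorb the constant $1/P(R_t=1)$. A mean over a subgroup is covered by prepending a period with a constant history. For a contrast of two functionals, subtract the two scores constructed below.

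**Assumption 1 (Boundedness and overlap).** For a known $B\ge1$, we have $|Y|\le B$. For $t=1,\dots,T$ and all bounded $g$,
$$|m_t(V,g)|\le B\|g\|_\infty,\qquad E_{t-1}|m_t(V,g)|^q\le B^qE_t|g(H_t)|^q\quad(q=1,2).$$

The case $q=2$ is the continuity assumption of CNSS. The other conditions are additional. In the examples, they all follow from a bounded outcome and selection probabilities bounded away from zero. We take $m_t(V,g)$ to be jointly measurable whenever $g$ depends measurably on a parameter.

For $0\le t<T$, let $K_tg=E\{m_{t+1}(V,g)\mid H_t,R_t=1\}$, with adjoint $K_t^*$. Both operators have norm at most $B$ in mean square and in essential supremum. For $K_t^*$, the latter bound is dual to the case $q=1$. The recursive Riesz representers are $a_0=1$ and $a_t=K_{t-1}^*a_{t-1}$.

The orthogonal score in Theorem 1 of CNSS is
$$\psi(V;\hat a,\hat f)=m_1(V,\hat f_1)+\sum_{t=1}^TR_t\,\hat a_t(H_t)\{m_{t+1}(V,\hat f_{t+1})-\hat f_t(H_t)\}.$$
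Let $\psi_0$ be its value at the true functions. Write $\Delta a_t=\hat a_t-a_t$ and $\Delta f_t=\hat f_t-f_t$. Their Lemma 1 states that
$$E\psi(V;\hat a,\hat f)-\theta_0=\sum_{t=1}^T\langle\Delta a_t,\;K_t\Delta f_{t+1}-\Delta f_t\rangle_t,\tag{1}$$
where $K_T\Delta f_{T+1}=0$. Throughout, $E$ integrates over a new unit and holds estimates fixed.

The analyst supplies finite *libraries* $\mathcal A_t$ and $\mathcal F_t$ of candidates for $a_t$ and $f_t$, of sizes $N_t^a,N_t^f\ge2$. Define the approximation error, stochastic error and total error by
$$\varepsilon_t^a=\min_{\alpha\in\mathcal A_t}\|\alpha-a_t\|_t,\qquad \delta_t^a=\sqrt{\ln(N_t^a)/n},\qquad \rho_t^a=\varepsilon_t^a+\delta_t^a .$$
Define $\varepsilon_t^f,\delta_t^f,\rho_t^f$ in the same way, and let $\rho_{\max}$ be the largest of the $2T$ total errors.

The libraries need no structure. A class of neural networks with bounded weights enters through a net of radius $1/n$, whose log size is the number of parameters times a factor for depth and logarithms. Appendix C covers classes with polynomial entropy.

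Recursive least squares and Riesz regression give errors of order $\max_{s\le t}\rho_s^a$ for $a_t$ and $\max_{s\ge t}\rho_s^f$ for $f_t$. Theorem 2 of CNSS is the correctly specified version of this statement, in terms of critical radii. Applying Cauchy–Schwarz to (1) then gives the remainder $\max_{s\le t}\rho_s^a\rho_t^f$.

## 3 Recursive orthogonality without product rates

We replace each product $\rho_s^a\rho_t^f$ by
$$\Phi_{s,t}=\min\big\{(\rho_s^a)^2+\varepsilon_s^a\rho_t^f,\ \ (\rho_t^f)^2+\varepsilon_t^f\rho_s^a\big\}.$$
Always $\Phi_{s,t}\le2\rho_s^a\rho_t^f$. If $\mathcal A_s$ is correctly specified, then $\Phi_{s,t}\le(\delta_s^a)^2$ whatever $\mathcal F_t$ is. The same holds with the roles reversed.

### 3.1 Intuition: A single period

When $T=1$, the bias is $\langle\hat a-a,f-\hat f\rangle$. Suppose that $a\in\mathcal A$, and that the residual of $\hat f$ is uncorrelated, up to sampling error, with $\hat a-\alpha$ for every $\alpha\in\mathcal A$. One of these directions is $\hat a-a$. The bias is then of order $\delta^a\|\hat a-a\|\approx(\delta^a)^2$, even if $\hat f$ is far from $f$. If instead $f\in\mathcal F$, we want $\hat a$ to balance every $\hat f-\varphi$ with $\varphi\in\mathcal F$.

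Since we do not know which case holds, we impose both requirements. Each estimate then depends on the other, and neither stays in its library, so uniform convergence over the libraries no longer applies. We therefore process observations one at a time. The circularity becomes a fixed point problem in two real variables, and martingale bounds replace uniform convergence.

### 3.2 This work: Test each function against the errors of its partner

Split $2n$ independent and identically distributed units into a training fold $V_1,\dots,V_n$ and a test fold. Estimates and candidates are bounded in absolute value by
$$b_t^a=B^t,\qquad b_t^f=B(3B^2)^{T-t}.$$
The true functions obey these bounds, so clipping the candidates loses nothing.

A *test* is an expression in the current estimates. Its value, a function of $H_t$, changes from round to round. Its *mass* $\pi$ is fixed. Period $t$ also uses a finite set $\mathcal W_{t-1}$ of *weights*, whose masses sum to at most one. In this subsection, the only weight is $W=1$, with mass one. For $\alpha\in\mathcal A_t$, $\varphi\in\mathcal F_t$ and $W\in\mathcal W_{t-1}$, the tests are as follows.

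| Family | Test | Mass |
|---|---|---|
| $\mathcal T_t^a$ | $\alpha-\hat a_t$ | $1/(4N_t^a)$ |
| $\mathcal T_t^a$ | $\pm W(\varphi-\hat f_t)$ | $\pi(W)/(8N_t^f)$ each |
| $\mathcal T_t^f$ | $\varphi-\hat f_t$ | $1/(4N_t^f)$ |
| $\mathcal T_t^f$ | $\pm W(\alpha-\hat a_t)$ | $\pi(W)/(8N_t^a)$ each |

Each family has total mass at most $1/2$. With $\hat a_0=1$, the two families are evaluated by the residuals
$$\begin{aligned}\xi_t^a(V,g)&=R_{t-1}\hat a_{t-1}(H_{t-1})m_t(V,g)-R_t\hat a_t(H_t)g(H_t),\\ \xi_t^f(V,g)&=R_t\,g(H_t)\{m_{t+1}(V,\hat f_{t+1})-\hat f_t(H_t)\}.\end{aligned}$$
The step size is $\lambda=1/(4L^2)$, where $L$ is the constant of Lemma A.1. It depends only on $(B,T)$.

**Algorithm 1 (Mutual testing).** Give each test $g$ the capital $c(g)=\pi(g)$. For $i=1,\dots,n$:

1. For $t=1,\dots,T$, let $G_t^a=\sum_{g\in\mathcal T_t^a}c(g)g$ and $G_t^f=\sum_{g\in\mathcal T_t^f}c(g)g$. At each value of $H_t$, define $(\hat a_t,\hat f_t)$ as a solution of
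$$\hat a_t=\operatorname{clip}(\hat a_t+G_t^a;\,b_t^a),\qquad \hat f_t=\operatorname{clip}(\hat f_t+G_t^f;\,b_t^f),\tag{2}$$
where $\operatorname{clip}(\cdot\,;b)$ projects onto $[-b,b]$.
2. Record the function $\psi_i=\psi(\cdot\,;\hat a,\hat f)$.
3. Observe $V_i$. Multiply the capital of each test $g$ by $1+\lambda\xi(V_i,g)$, where $\xi$ is the residual of its family.

Return the score $\hat\psi=n^{-1}\sum_{i=1}^n\psi_i$.

At a given history, $(G_t^a,G_t^f)$ is affine in the two unknown numbers. So (2) has a solution by Brouwer's theorem. We take the lexicographically smallest one, which is a semialgebraic, hence measurable, function of the coefficients.

**Theorem 1 (General histories).** Suppose Assumption 1 holds, and fix $\eta\in(0,1)$. With probability at least $1-\eta$, the output of Algorithm 1 satisfies
$$|E\hat\psi(V)-\theta_0|\le C\max_{s\le t}\Phi_{s,t},\qquad \big[E\{\hat\psi(V)-\psi_0(V)\}^2\big]^{1/2}\le C\rho_{\max},$$
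where $C$ depends only on $(B,T,\eta)$.

The algorithm uses no information about the approximation errors or their ordering.

### 3.3 Nested histories: Each period stands alone

**Assumption 2 (Nesting).** For $t=1,\dots,T$, the history $H_{t-1}$ is a function of $H_t$. For bounded functions $w$ of $H_{t-1}$ and $g$ of $H_t$,
$$m_t(V,wg)=w(H_{t-1})\,m_t(V,g),\qquad E_t|w(H_{t-1})|\le B\,E_{t-1}|w(H_{t-1})|.$$

Define the one-period representer $r_t=K_{t-1}^*1$. Under Assumption 2, $K_{t-1}^*w=wr_t$, and so $a_t=r_1\cdots r_t$.

In Example 1, $r_t=1/P(R_t=1\mid H_t,R_{t-1}=1)$. In Example 2,
$$r_1=\frac1{P(R_1=1\mid X)},\qquad r_2=\frac{P(R_1=1\mid X,S)}{P(R_2=1\mid X,S)}.$$
In both examples, Assumptions 1 and 2 hold when $|Y|\le B$ and these denominators are at least $1/B$.

In the nested case, **$\mathcal A_t$ is a library for $r_t$**. We measure $\varepsilon_t^a$ against $r_t$ and set $b_t^a=B$.

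**Algorithm 2 (Mutual testing with inherited weights).** Run Algorithm 1 with $\hat r_t$ in place of $\hat a_t$ in the tests and in (2), and with $\hat a_t=\hat r_1\cdots\hat r_t$ in the score. Make two further changes.

1. Form the pseudo-outcomes $Z_T=R_TY$ and
$$Z_{t-1}=R_{t-1}m_t(V,\hat f_t)+\hat r_t(H_t)\{Z_t-R_t\hat f_t(H_t)\}.$$
Use the residuals
$$\xi_t^a(V,g)=R_{t-1}m_t(V,g)-R_t\hat r_t(H_t)g(H_t),\qquad \xi_t^f(V,g)=g(H_t)\{Z_t-R_t\hat f_t(H_t)\}.$$
2. Let $\mathcal W_0=\{1\}$, with mass one. Let $\mathcal W_t$ consist of the tests in $\mathcal T_t^f$, with their masses, and the expressions $W\hat r_t$ for $W\in\mathcal W_{t-1}$, with masses $\pi(W)/2$.

The weights in $\mathcal W_{t-1}$ involve only earlier periods, so (2) can still be solved in the order $t=1,\dots,T$.

The second change is what separates the periods. A pseudo-outcome may be badly biased as a function of $H_t$. However, period $t$ only uses its correlations with the tests in $\mathcal T_t^f$. Passing those tests forward as weights makes later periods remove the bias in exactly those directions.

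**Theorem 2 (Nested histories).** Suppose Assumptions 1 and 2 hold, and fix $\eta\in(0,1)$. With probability at least $1-\eta$, the output of Algorithm 2 satisfies
$$|E\hat\psi(V)-\theta_0|\le C\max_t\Phi_{t,t},\qquad \big[E\{\hat\psi(V)-\psi_0(V)\}^2\big]^{1/2}\le C\rho_{\max},$$
where $C$ depends only on $(B,T,\eta)$.

### 3.4 Multiply robust inference

Let $\hat\theta$ and $\hat\sigma^2$ be the mean and variance of $\hat\psi$ over the test fold. Write $\Phi=\max_{s\le t}\Phi_{s,t}$ in the setting of Theorem 1, and $\Phi=\max_t\Phi_{t,t}$ in the setting of Theorem 2. The distribution and the libraries may change with $n$, while $(B,T)$ is fixed.

**Corollary 1 (Inference).** In either setting:

(a) $\hat\theta-\theta_0=O_p(n^{-1/2}+\Phi)$.

(b) Suppose $n^{1/2}\Phi\to0$. If $1/\hat\sigma=O_p(1)$, then $n^{1/2}(\hat\theta-\theta_0)/\hat\sigma\rightsquigarrow\mathcal N(0,1)$. Without that condition, for any fixed $\underline\sigma>0$, the interval $\hat\theta\pm1.96\,n^{-1/2}\max(\hat\sigma,\underline\sigma)$ has asymptotic coverage at least $0.95$.

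(c) Suppose $n^{1/2}\Phi\to0$ and $\rho_{\max}\to0$. Then $\hat\theta$ equals the test-fold mean of $\psi_0$ up to $o_p(n^{-1/2})$, and $\hat\sigma^2=\operatorname{var}(\psi_0)+o_p(1)$.

Call a function *well modelled* if its library contains it and has $\delta=o(n^{-1/4})$. The condition $n^{1/2}\Phi\to0$ holds in each of the following cases.

- **General histories.** For some $k\in\{0,\dots,T\}$, the functions $a_1,\dots,a_k,f_{k+1},\dots,f_T$ are well modelled.
- **Nested histories.** In each period, $r_t$ or $f_t$ is well modelled.

Nothing is required of the other $T$ libraries. If their total errors vanish, however slowly, part (c) recovers the influence function of CNSS. Swapping the folds and averaging then restores the full sample size.

## 4 Matching lower bounds

Fix budgets $N_t^a,N_t^f\in\{2,\dots,\lfloor e^n\rfloor\}$ and $\varepsilon_t^a,\varepsilon_t^f\in[0,1]$, and compute $\Phi_{s,t}$ from them.

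**Theorem 3 (Minimax optimality).** There is $c>0$, depending only on $T$, with the following property. For any $n$ and any budgets, there exist a recursive functional, libraries, and a finite set $\mathcal P$ of distributions such that:

- Assumption 1 holds on $\mathcal P$ with $B=2$;
- the library sizes and approximation errors are within the budgets;
- every estimator $\tilde\theta$ based on $2n$ observations satisfies
$$\max_{P\in\mathcal P}P\Big\{|\tilde\theta-\theta_0(P)|\ge c\Big(n^{-1/2}+\max_{s\le t}\Phi_{s,t}\Big)\Big\}\ge\frac14 .$$

If Assumption 2 is also imposed and the libraries are for $r_t$, the same holds with $\max_t\Phi_{t,t}$.

Thus both rates in Corollary 1(a) are optimal, up to constants, in the worst case over functionals and libraries. For example, suppose $T\ge2$, that $a_1$ and $f_T$ are unmodelled, and that every other function is known to be one of two candidates. For general histories, no estimator is uniformly consistent. With nesting and the same pattern for $(r_t,f_t)$, Theorem 2 gives inference at rate $n^{-1/2}$.

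## 5 Discussion: One good model per period

Product rate conditions for recursive functionals come from the way the nuisance functions are fitted. With the same orthogonal score, it is enough to model half of them. Nesting determines which halves suffice.

The results have limits. The horizon is fixed, outcomes are bounded, and complexity is measured by covering numbers rather than critical radii. Our comparison is with guarantees that include learning the functions: given a single estimate of each, (1) involves only adjacent periods and Theorem 3 does not apply. Finally, the algorithms keep one capital for each test, so they are not computationally efficient for large libraries. An implementation based on optimization oracles is left open.

# Proofs

## A Proofs for Section 3

Here $C$ and $\lesssim$ denote constants and bounds that depend only on $(B,T,\eta)$.

### A.1 Every test is passed

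**Lemma A.1 (Residuals).** There is $L\ge1$, depending only on $(B,T)$, such that the following hold in every round of either algorithm. Let $\xi$ be a residual of period $t$, let $\hat e$ be the estimate of its family, and let $b$ be the bound on that estimate.

(i) All weights and tests are bounded by $L$.

(ii) For bounded $g$, we have $|\xi(V,g)|\le L\|g\|_\infty$ and $E\xi(V,g)^2\le L^2\|g\|_t^2$.

(iii) There is a function $e^\dagger$ with $|e^\dagger|\le b$ such that $E\xi(V,g)=\langle g,e^\dagger-\hat e\rangle_t$ for all bounded $g$.

*Proof.* Each weight or test is a product of at most $T$ factors. Up to sign, each factor is an estimate or the difference of a candidate and an estimate. This gives (i).

For Algorithm 1, part (ii) follows from Assumption 1. In (iii), take $e^\dagger=K_{t-1}^*\hat a_{t-1}$ for $\xi_t^a$. For $\xi_t^f$, take $e^\dagger=K_t\hat f_{t+1}$, or $f_T$ if $t=T$. These obey the required bounds.

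For Algorithm 2, the residual $\xi_t^a$ is handled in the same way, with $e^\dagger=r_t$. Now consider $\xi_t^f$. Unrolling the recursion gives $|Z_t-R_t\hat f_t|\lesssim\sum_{k\ge t}R_k$. Assumption 2 gives $E_kg(H_t)^2\le B^{k-t}\|g\|_t^2$ for $k\ge t$. Together these prove (ii).

For (iii), we show by backward induction that $|E\{g(H_t)Z_t\}|\le b_t^fE_t|g|$. This holds for $t=T$. If it holds for $t\ge2$, then for a function $w$ of $H_{t-1}$,
$$|E(wZ_{t-1})|\le Bb_t^fE_{t-1}|w|+2b_t^fE_t|w\hat r_t|\le3B^2b_t^fE_{t-1}|w|=b_{t-1}^fE_{t-1}|w|.$$
Duality between $L^1$ and $L^\infty$ now supplies $e^\dagger$. ∎

Define the *cost* of a test or weight by $\kappa(g)=n^{-1}\ln\{1/\pi(g)\}$. A subscript $i$ marks a value in round $i$.

**Lemma A.2 (Test inequality).** With probability at least $1-\eta$, every test $g$ of every period $t$ satisfies
$$\frac1n\sum_{i=1}^nE\xi_i(V,g_i)\le\frac1{2n}\sum_{i=1}^n\|g_i\|_t^2+C\kappa(g),$$
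where $\xi$ is the residual of its family.

*Proof.* Fix one of the $2T$ families and let $\eta'=\eta/(4T)$. Put $z_i(g)=\lambda\xi_i(V_i,g_i)$. Then $|z_i(g)|\le1/4$, so capitals stay positive. Let $\mathbb E_i$ denote expectation given $V_1,\dots,V_{i-1}$. These observations determine all estimates and tests in round $i$.

1. *Capital cannot grow much.* Let $G_i$ be the capital-weighted sum of tests. By (2), at every history, $G_i\cdot(y-\hat e_i)\le0$ for all $y\in[-b,b]$. By linearity of $\xi_i$, total capital changes in round $i$ by $\lambda\xi_i(V_i,G_i)$. By Lemma A.1(iii), this has conditional mean $\lambda\langle G_i,e_i^\dagger-\hat e_i\rangle_t\le0$. So final total capital has mean at most one. By Markov's inequality, with probability at least $1-\eta'$,
$$\prod_i\{1+z_i(g)\}\le\frac1{\pi(g)\eta'}\quad\text{for all }g.$$

2. *A violated test gains capital.* For $|z|\le1/2$, we have $(1+z)^{-1}\le1-z+2z^2$. Hence each factor of
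$$U(g)=\prod_i\frac{\exp\{\mathbb E_iz_i(g)-2\mathbb E_iz_i(g)^2\}}{1+z_i(g)}$$
has conditional mean at most one. Apply Markov's inequality to $\sum_g\pi(g)U(g)$. With probability at least $1-\eta'$, we get $U(g)\le1/\{\pi(g)\eta'\}$ for all $g$.

3. *Combination.* Multiplying the two bounds and taking logarithms,
$$\sum_i\mathbb E_iz_i(g)\le2\sum_i\mathbb E_iz_i(g)^2+2\ln\frac1{\pi(g)\eta'}.$$
Divide by $\lambda n$. Use Lemma A.1(ii), $2\lambda L^2=1/2$ and $\pi(g)\le1/4$. A union bound over the families completes the proof. ∎

We now work on this event. **From here on, inner products and squared norms are also averaged over the $n$ rounds**, and the index $i$ is dropped. Cauchy–Schwarz and the operator bounds remain valid. Let $\alpha_t\in\mathcal A_t$ and $\varphi_t\in\mathcal F_t$ attain the approximation errors.

### A.2 Proof of Theorem 1

Let $\bar\rho_t^a=\max_{s\le t}\rho_s^a$ and $\bar\rho_t^f=\max_{s\ge t}\rho_s^f$. Define
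$$u_t=K_{t-1}^*\Delta a_{t-1}-\Delta a_t,\qquad v_t=K_t\Delta f_{t+1}-\Delta f_t .$$
Lemma A.2 says that
$$\begin{aligned}\langle g,u_t\rangle_t&\le\tfrac12\|g\|_t^2+C\kappa(g)&&(g\in\mathcal T_t^a),\\ \langle g,v_t\rangle_t&\le\tfrac12\|g\|_t^2+C\kappa(g)&&(g\in\mathcal T_t^f).\end{aligned}\tag{3}$$

1. *Mean square errors.* Take $g=\alpha_t-\hat a_t$. Since $u_t=g+(a_t-\alpha_t)+K_{t-1}^*\Delta a_{t-1}$, (3) gives
$$\tfrac12\|g\|_t^2\le\|g\|_t\big(\varepsilon_t^a+B\|\Delta a_{t-1}\|_{t-1}\big)+C(\delta_t^a)^2 .$$
So $\|g\|_t\lesssim\rho_t^a+\|\Delta a_{t-1}\|_{t-1}$. Induct forward from $\Delta a_0=0$. Argue in the same way, backward in time, with $g=\varphi_t-\hat f_t$. We obtain
$$\|\alpha_t-\hat a_t\|_t+\|\Delta a_t\|_t+\|u_t\|_t\lesssim\bar\rho_t^a,\qquad \|\varphi_t-\hat f_t\|_t+\|\Delta f_t\|_t+\|v_t\|_t\lesssim\bar\rho_t^f .$$

2. *Two bounds in each period.* Write $\Delta a_t=(\hat a_t-\alpha_t)+(\alpha_t-a_t)$. Apply (3), with both signs, to the first part, and Cauchy–Schwarz to the second. Do the same for $\Delta f_t$. This gives
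$$|\langle\Delta a_t,v_t\rangle_t|\lesssim(\bar\rho_t^a)^2+\varepsilon_t^a\bar\rho_t^f,\qquad |\langle u_t,\Delta f_t\rangle_t|\lesssim(\bar\rho_t^f)^2+\varepsilon_t^f\bar\rho_t^a .\tag{4}$$

3. *Summation by parts.* For any $k\in\{0,\dots,T\}$, identity (1) can be rearranged as
$$E\hat\psi-\theta_0=\sum_{t\le k}\langle\Delta a_t,v_t\rangle_t+\sum_{t>k}\langle u_t,\Delta f_t\rangle_t-\langle\Delta a_k,K_k\Delta f_{k+1}\rangle_k .\tag{5}$$
The last term is zero if $k\in\{0,T\}$. Otherwise its size is $\lesssim(\bar\rho_k^a)^2+(\bar\rho_{k+1}^f)^2$.

4. *Choice of $k$.* The sequence $\bar\rho_t^a$ is nondecreasing and $\bar\rho_t^f$ is nonincreasing. Choose $k$ so that $\bar\rho_t^a\le\bar\rho_t^f$ exactly when $t\le k$. Fix $t\le k$, and let $s\le t\le t'$ attain $\bar\rho_t^a=\rho_s^a$ and $\bar\rho_t^f=\rho_{t'}^f$. Then
$$(\bar\rho_t^a)^2=\min(\rho_s^a,\rho_{t'}^f)^2\le\Phi_{s,t'}.$$
Also $\varepsilon_t^a\le\rho_{t'}^f$, so both entries of $\Phi_{t,t'}$ are at least $\varepsilon_t^a\rho_{t'}^f$. Hence the first bound in (4) is $\lesssim\Phi$ for $t\le k$. By symmetry, the second is $\lesssim\Phi$ for $t>k$. Every term of (5) is therefore $\lesssim\Phi$.

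5. *The score.* In each round, $\psi_i-\psi_0$ equals
$$m_1(V,\Delta f_1)+\sum_tR_t\big[\hat a_t\{m_{t+1}(V,\Delta f_{t+1})-\Delta f_t\}+\Delta a_t\{m_{t+1}(V,f_{t+1})-f_t\}\big],$$
where $m_{T+1}(V,\Delta f_{T+1})$ is read as zero. By boundedness, Assumption 1 and Jensen's inequality,
$$\{E(\hat\psi-\psi_0)^2\}^{1/2}\lesssim\sum_t\big(\|\Delta a_t\|_t+\|\Delta f_t\|_t\big).\tag{6}$$
By step 1, this is $\lesssim\rho_{\max}$. ∎

### A.3 Proof of Theorem 2

Let $\Delta r_t=\hat r_t-r_t$ and $f_0=\theta_0$. For $W\in\mathcal W_t$, let $D_t(W)$ be the average over rounds of
$$E\big[W(H_t)\{Z_t-R_tf_t(H_t)\}\big].$$
Then $D_T=0$. Since $Z_0=\psi(V;\hat a,\hat f)$, the bias to be bounded is $D_0(1)$.

By Assumption 2, $E_{t-1}\{Wm_t(V,\Delta f_t)\}=\langle Wr_t,\Delta f_t\rangle_t$. Substituting the recursion for $Z_{t-1}$ therefore gives
$$D_{t-1}(W)=D_t(W\hat r_t)-\langle W\Delta r_t,\Delta f_t\rangle_t\qquad(W\in\mathcal W_{t-1}).\tag{7}$$

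Let $\Phi_{>t}=\max_{k>t}\Phi_{k,k}$, with $\Phi_{>T}=0$. We prove by backward induction that
$$|D_t(W)|\lesssim\kappa(W)+\Phi_{>t}\qquad\text{for all }W\in\mathcal W_t.\tag{8}$$
This is trivial for $t=T$. Suppose it holds for some $t\ge1$.

1. *Tests against the true functions.* The average mean of $\xi_t^a(V,g)$ is $-\langle g,\Delta r_t\rangle_t$. That of $\xi_t^f(V,g)$ is $D_t(g)-\langle g,\Delta f_t\rangle_t$. Each $g\in\mathcal T_t^f$ belongs to $\mathcal W_t$ with the same cost. So Lemma A.2 and (8) give
$$\begin{aligned}-\langle g,\Delta r_t\rangle_t&\le\tfrac12\|g\|_t^2+C\kappa(g)&&(g\in\mathcal T_t^a),\\ -\langle g,\Delta f_t\rangle_t&\le\tfrac12\|g\|_t^2+C\{\kappa(g)+\Phi_{>t}\}&&(g\in\mathcal T_t^f).\end{aligned}\tag{9}$$

2. *Mean square errors.* For $g=\alpha_t-\hat r_t$, the left side of the first inequality is at least $\|g\|_t^2-\varepsilon_t^a\|g\|_t$. The analogous bound holds in the second for $g=\varphi_t-\hat f_t$. Hence
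$$\|\alpha_t-\hat r_t\|_t+\|\Delta r_t\|_t\lesssim\rho_t^a,\qquad \|\varphi_t-\hat f_t\|_t+\|\Delta f_t\|_t\lesssim\rho_t^f+\Phi_{>t}^{1/2}.\tag{10}$$

3. *Splitting the representer error.* Fix $W\in\mathcal W_{t-1}$. The tests $\pm W(\alpha_t-\hat r_t)$ cost at most $\kappa(W)+4(\delta_t^a)^2$. By (9), (10) and $|W|\le L$,
$$\begin{aligned}|\langle W\Delta r_t,\Delta f_t\rangle_t|&\le|\langle W(\alpha_t-\hat r_t),\Delta f_t\rangle_t|+L\varepsilon_t^a\|\Delta f_t\|_t\\ &\lesssim(\rho_t^a)^2+\varepsilon_t^a\rho_t^f+\kappa(W)+\Phi_{>t}.\end{aligned}$$
Here we used $\varepsilon_t^a\Phi_{>t}^{1/2}\le(\rho_t^a)^2+\Phi_{>t}$.

4. *Splitting the regression error.* The tests $\pm W(\varphi_t-\hat f_t)$ cost at most $\kappa(W)+4(\delta_t^f)^2$. In the same way,
$$\begin{aligned}|\langle W\Delta r_t,\Delta f_t\rangle_t|&\le|\langle W(\varphi_t-\hat f_t),\Delta r_t\rangle_t|+L\varepsilon_t^f\|\Delta r_t\|_t\\ &\lesssim(\rho_t^f)^2+\varepsilon_t^f\rho_t^a+\kappa(W)+\Phi_{>t}.\end{aligned}$$

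5. *Closing the induction.* The smaller of these two bounds is $\Phi_{t,t}+\kappa(W)+\Phi_{>t}$. Moreover,
$$\kappa(W\hat r_t)=\kappa(W)+n^{-1}\ln2\le\kappa(W)+\Phi_{t,t}.$$
Inserting both facts in (7) proves (8) for $t-1$.

Taking $t=0$ and $W=1$ in (8) gives the bias bound.

For the score, telescope the product $\hat r_1\cdots\hat r_t$ and use Assumption 2. This gives $\|\Delta a_t\|_t\lesssim\sum_{s\le t}\|\Delta r_s\|_s$. Now combine (6), (10) and $\Phi_{>t}\le2\rho_{\max}^2$. ∎

### A.4 Proof of Corollary 1

Given the training fold, the test-fold values of $\hat\psi$ are independent, identically distributed and bounded by a constant. Let $\tilde\sigma^2$ be their conditional variance, and let $S=n^{1/2}(\hat\theta-E\hat\psi)$. Chebyshev's inequality gives $S=O_p(1)$ and $\hat\sigma^2-\tilde\sigma^2=O_p(n^{-1/2})$. Theorems 1 and 2 give $E\hat\psi-\theta_0=O_p(\Phi)$. This proves (a).

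By the Berry–Esseen theorem, the conditional law of $S/\tilde\sigma$ is within $C/(\tilde\sigma n^{1/2})$ of the standard normal in Kolmogorov distance. If $1/\hat\sigma=O_p(1)$, then $1/\tilde\sigma=O_p(1)$ and $\hat\sigma/\tilde\sigma\to1$ in probability. The first claim of (b) follows.

The same argument gives the second claim on the event $\tilde\sigma>\underline\sigma/4$. On the complement, the conditional probability that $|S|>1.5\underline\sigma$ is at most $1/36<0.05$.

For (c), the test-fold mean of $\hat\psi-\psi_0$ has conditional expectation $O_p(\Phi)$ and conditional variance $O_p(\rho_{\max}^2/n)$. Also $|\tilde\sigma-\operatorname{var}(\psi_0)^{1/2}|=O_p(\rho_{\max})$. ∎

## B Proofs for Section 4

We prove Theorem 3. It suffices to obtain the lower bound for $n^{-1/2}$ and for each $\Phi_{s,t}$ separately, and then use the construction for the largest term.

We use Le Cam's argument in the following form. Suppose that finitely many alternatives share a parameter value at distance $d$ from that of a null distribution. Suppose also that the uniform mixture of their sample laws has chi-square divergence at most one from the null. Total variation is then at most $1/2$. So under one of these distributions, any estimator errs by at least $d/2$ with probability at least $1/4$.

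1. *The parametric term.* Take constant histories, $R_k=1$ and $m_k(V,g)=g$. Let $Y\in\{\pm1\}$ have mean $0$ or $(4n)^{-1/2}$. Each nuisance function takes at most two values, and both assumptions hold. The divergence is $\{1+1/(4n)\}^{2n}-1<1$.

2. *A family of recursions.* Fix an integer $J\ge1$ and $q\in(0,1]$. Let $Q$ put mass $1-q$ on the origin of $\mathbb R^{J+3}$, and spread mass $q$ uniformly on the cube $\{\pm1\}^{J+3}$. Write $e_1,e_2,\dots$ for the coordinate vectors.

   A unit consists of $T+1$ independent blocks
$$H_1',\quad(H_1,H_2'),\quad\dots,\quad(H_{T-1},H_T'),\quad(H_T,Y),$$
with each $H_k\sim Q$. Set $R_k=1$ and $m_k(V,g)=g(H_k')$. Matrices $M_0,\dots,M_T$ specify the rest of the law:
   - $H_1'$ has density $1+e_1^\top M_0x'/8$ with respect to $Q$.
   - If $H_k=0$, then $H_{k+1}'=0$. If $H_k=x$ lies in the cube, then $H_{k+1}'$ has density $1+x^\top M_kx'/8$ with respect to the uniform law on the cube.
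   - $P(Y=y\mid H_T=x)=(1+y\,x^\top M_Te_2/8)/2$ for $y=\pm1$.

   The absolute entries of each matrix below sum to at most $8$. So these laws are valid, and Assumption 1 holds with $B=2$. The coordinates of a uniform point of the cube are centered and orthonormal. It follows that
$$a_k(x)=1+8^{-k}e_1^\top M_0\cdots M_{k-1}x,\qquad f_k(x)=8^{-(T-k+1)}x^\top M_k\cdots M_Te_2,$$
$$\theta_0=q\,8^{-(T+1)}e_1^\top M_0\cdots M_Te_2 .$$

3. *The null and the alternatives.* Let $\Pi$ project onto the first three coordinates. Under the null, every $M_k=\Pi$, so $\theta_0=0$.

   Fix $s\le t$ and $\mu,\nu\in[0,1]$. For $j\in\{1,\dots,J\}$, put $z=e_{3+j}$, $v=e_3-\nu e_2$ and $w=e_3-\mu e_1$. Alternative $j$ sets
$$M_{s-1}=\Pi+\mu e_1z^\top,\qquad M_t=\Pi+\nu ze_2^\top .$$
If $t\ge s+2$, it also sets $M_s=\Pi+zv^\top$ and $M_{t-1}=\Pi+wz^\top$. If $t=s+1$, it sets $M_s=(\Pi+zv^\top)(\Pi+wz^\top)$. All other matrices equal $\Pi$.

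   The vectors are chosen so that $(e_1+\mu v)^\top w=0$ and $v^\top(e_2+\nu w)=0$. For $s<t$, multiplying out gives
$$(M_0\cdots M_{k-1})^\top e_1=\begin{cases}e_1&k<s\\ e_1+\mu z&k=s\\ e_1+\mu v&k>s,\end{cases}\qquad M_k\cdots M_Te_2=\begin{cases}e_2+\nu w&k<t\\ e_2+\nu z&k=t\\ e_2&k>t.\end{cases}$$
For $s=t$, replace $\mu v$ by $\mu\nu e_2$ and $\nu w$ by $\mu\nu e_1$.

   In either case, the alternatives share one parameter value, with $|\theta_0|=8^{-(T+1)}q\mu\nu$. Only $a_s$ and $f_t$ depend on $j$. Every other function is therefore covered exactly by a library of size two.

   For $a_s$ there are two options. We may list all $J+1$ functions, with no approximation error. Or we may list only the null function, with error at most $\mu q^{1/2}$. The same options apply to $f_t$, with error at most $\nu q^{1/2}$.

4. *Indistinguishability.* Let $\ell_j$ be the likelihood ratio of one block under alternative $j$. The absolute entries of $M_k-\Pi$ sum to at most $5$, and the null density factor is at least $5/8$. Hence $|\ell_j-1|\le1$ on the cube, while $\ell_j=1$ off it. So $E\ell_j^2\le1+q$ under the null.

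   On the cube, condition on the first three coordinates of the vectors in the block, and on $Y$ if present. Under the null, the remaining coordinates are independent signs. The difference $\ell_j-1$ is a linear combination of $x_{3+j}$, $x_{3+j}'$ and their product. Thus $E(\ell_j\ell_{j'})=1$ for $j\ne j'$.

   The sample has $2n(T+1)$ independent blocks. The divergence of the mixture is therefore at most $J^{-1}\{(1+q)^{2n(T+1)}-1\}$. This is at most one whenever
$$q\le\frac{\ln(1+J)}{2n(T+1)}.\tag{11}$$

5. *Matching the budgets.* Drop the subscripts $s$ and $t$. The options in step 3 are symmetric, so assume $\delta^a\le\delta^f$. Then
$$\Phi_{s,t}\le4\big\{\varepsilon^a\varepsilon^f+(\delta^a)^2+\min(\varepsilon^a,\delta^f)\,\delta^f\big\}.$$
Indeed, if $\varepsilon^a\le\max(\varepsilon^f,\delta^f)$, the first entry of $\Phi_{s,t}$ is at most $2(\delta^a)^2+4\varepsilon^a\max(\varepsilon^f,\delta^f)$. Otherwise $\rho^a\le2\varepsilon^a$, and the second entry is at most $4\varepsilon^a\varepsilon^f+2(\delta^f)^2$.

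   Each of the three terms equals $q\mu\nu$, up to a factor $2(T+1)$, for a choice that satisfies (11) and the budgets:
   - For $\varepsilon^a\varepsilon^f$, take $q=1$, $J$ large, $\mu=\varepsilon^a$ and $\nu=\varepsilon^f$. List only the null versions of $a_s$ and $f_t$.
   - For $(\delta^a)^2$, take $J=N^a-1$, $q=(\delta^a)^2/(2T+2)$ and $\mu=\nu=1$. List all versions of both.
   - For the third term, take $J=N^f-1$, $q=(\delta^f)^2/(2T+2)$, $\mu=\min(1,\varepsilon^a/\delta^f)$ and $\nu=1$. List all versions of $f_t$ and only the null version of $a_s$.

   This proves the claim for general histories.

6. *Nested histories.* Fix $t$. Take the one-period construction $(H',H,Y)$ above, with the budgets of period $t$, and embed it as follows, with all $R_k=1$.
   - For $k<t$, let $H_k$ be constant and $m_k(V,g)=g$.
   - Let $H_t=H$ and $m_t(V,g)=g(H')$.
   - For $k>t$, let $H_k=(H,Y)$ and $m_k(V,g)=g(H,Y)$.

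   Both assumptions hold. The parameter and the pair $(r_t,f_t)$ are those of the one-period problem. For $k\ne t$, we have $r_k=1$. Finally, $f_k=\theta_0$ for $k<t$ and $f_k=Y$ for $k>t$, so libraries of size two suffice in those periods. This gives the lower bound $\Phi_{t,t}$. ∎

## C Extension to infinite classes

Replacing a class by a net adds the radius of the net to the approximation error. A chaining argument avoids this loss.

**Theorem C.1 (Polynomial entropy).** Any library may be replaced by a class $\mathcal C$, obeying the same bound, whose covering numbers in supremum norm satisfy $\ln N(\epsilon)\le A\epsilon^{-p}$ for $\epsilon\le1$ and some $p\in(0,2)$. Set $\delta=n^{-1/(2+p)}$, and let $\varepsilon$ be the mean square distance from the true function to $\mathcal C$. With the additional tests below, Theorems 1 and 2 and Corollary 1 remain valid. Their constants then also depend on $(A,p)$.

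Since $\delta=o(n^{-1/4})$, any function in such a class counts as well modelled.

*Proof.* We may take $\mathcal C$ closed, hence compact, so that some $\gamma^*\in\mathcal C$ attains $\varepsilon$. Since $\delta^{-p}=n\delta^2$, there are nets $\mathcal N_k\subset\mathcal C$ of radius $2^{-k}\delta$ with $\ln|\mathcal N_k|\lesssim2^{kp}n\delta^2$. Let $k^*$ be the largest $k$ with $2^{kp}\delta^2\le1$.

1. *Additional tests.* Use $\mathcal N_0$ as the library. In the test family of the other function of that period, halve the existing masses and add the tests
$$\pm2^{k(1+p/2)}W(\gamma-\gamma').$$
Here $1\le k\le k^*$, $W$ is a weight, and $(\gamma,\gamma')\in\mathcal N_k\times\mathcal N_{k-1}$ satisfies $\|\gamma-\gamma'\|_\infty\le3\cdot2^{-k}\delta$. Give each the mass $\pi(W)2^{-k}/(8|\mathcal N_k||\mathcal N_{k-1}|)$.

   The family still has mass at most $1/2$. Each new test is bounded by $3\cdot2^{kp/2}\delta\|W\|_\infty\le3\|W\|_\infty$, and costs at most $\kappa(W)+C2^{kp}\delta^2$. Lemmas A.1 and A.2 therefore still apply.

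2. *Chaining.* Let $\gamma_k\in\mathcal N_k$ be nearest to $\gamma^*$. Let $e$ be the bounded error function against which this family is tested in (3) or (9). Those inequalities give
$$|\langle W(\gamma_k-\gamma_{k-1}),e\rangle_t|\lesssim2^{-k(1+p/2)}\{2^{kp}\delta^2+\kappa(W)+\Phi_{>t}\},$$
where $\Phi_{>t}$ is omitted for Algorithm 1. These bounds are summable in $k$ because $p<2$. Also $\|\gamma^*-\gamma_{k^*}\|_\infty\le2\delta^{1+2/p}\le2\delta^2$. Hence
$$|\langle W(\gamma^*-\gamma_0),e\rangle_t|\lesssim\delta^2+\kappa(W)+\Phi_{>t}.\tag{12}$$

3. *Substitution.* Repeat Appendix A with $\gamma_0$ as the chosen candidate. It lies within $\varepsilon+\delta=\rho$ of the truth, so the mean square bounds are unchanged. In (4), and in steps 3 and 4 of Appendix A.3, use (12) for $\gamma^*-\gamma_0$. Apply Cauchy–Schwarz only to the difference between $\gamma^*$ and the truth. The terms contributed by (12) are already present in those bounds. ∎
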